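# On the Strongest Arrangement of a Clamped Column

Claude

*Autonomous unpublished manuscript*

**Abstract** – We ask in what order a given stock of slices should be stacked to maximize the Euler buckling load of a column clamped at both ends. The stock is any distribution of bending stiffness that is bounded above and away from zero, and its contrast is the ratio of its greatest to its least stiffness. Two constants, $\kappa_1^2\approx 11.01$ and $\kappa_2^2\approx 40.62$, govern the answer. If the contrast is at most $\kappa_1^2$, the unique best order is the rearrangement proposed by Cox and Overton. If it is at most $\kappa_2^2$, a best order exists. Both constants are sharp. In particular, for every contrast above $\kappa_2^2$ there are two materials and a proportion for which no strongest column exists.

For an arbitrary stock we confine the solutions of the relaxed problem, up to an exchange of length between two necks, to a family with three parameters. For two materials we solve the problem at every contrast and volume fraction. Where no strongest column exists, the relaxed solutions are explicit laminates. They form a continuum in which only one member is symmetric.

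## 1. Introduction

The column of Lagrange is shaped at will from a given volume of material. We consider a designer whose pieces have already been made.

> A column, clamped at both ends, is to be stacked from a given stock of thin slices of various stiffnesses. Is there a best order, and if so, what is it?

A clamped column of unit length and bending stiffness $E(x)$ buckles under the load

$$\lambda_1=\min_{u\in H_0^2}\frac{\int_0^1E|u''|^2\,dx}{\int_0^1|u'|^2\,dx}.\tag{1.1}$$

A *stock* is a measurable function on $(0,1)$ with essential infimum $\alpha$ and supremum $\beta$, where $0<\alpha<\beta<\infty$. Its *contrast* is $\beta/\alpha$, and an *arrangement* is any $E$ equimeasurable with it. We seek the arrangement with the greatest $\lambda_1$.

For hinged ends the bending moment obeys the equation of a vibrating string, and the answer is classical. Krein [9] found the extremal strings of bounded density and given mass, and each consists of intervals of the two extreme densities. Beesack and Schwarz [3] and Schwarz [12] found the extremal rearrangements of a given density, and Barnes [2] applied rearrangements to columns. In all of the string problems the optimum is attained without fine mixing. Hornung, Rumpf and Simon [7] likewise exclude microstructure for a nonlinear two-material beam under constant vertical load.

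Clamping both ends allows the least eigenvalue to be double. Olhoff and Rasmussen [11] recognized that this invalidates the design of Tadjbakhsh and Keller [16]. The resulting bimodal conditions were integrated by Masur [10] and Seiranian [13] and derived rigorously by Cox and Overton [4]. For later work see Egorov [6] and Delfour and Huot-Chantal [5]. These papers prescribe the volume of the column.

Our question comes from two passages in [4], whose numbering we take from the 1990 report. The proof of Theorem 2.4 there folds a design so that its stiffest parts lie at $0$, $1/2$ and $1$, and asserts that this never lowers the buckling load. The end of §3 there raises the problem of combining two materials in fixed proportion, and obtains a maximizer among mixtures whose modulus is an arithmetic mean. A finely layered column, however, bends according to the harmonic mean. Whether a strongest two-material column exists is therefore left open. We know of no later work that settles either this or the best order of a general stock.

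Our results are stated in terms of the function

$$L(\kappa,\psi)=\Big(\kappa-\frac1\kappa\Big)\sin\psi\cos\psi+\arctan\frac{\tan\psi}{\kappa}-\frac{\psi}{\kappa},\qquad \kappa\ge1,\quad 0\le\psi\le\frac\pi2,\tag{1.2}$$

and the numbers $\kappa_1<\kappa_2$ at which $\max_\psi L(\kappa,\psi)$ equals $\pi/2$ and $\pi$ respectively.

In §4 we describe the solutions of the relaxed problem for an arbitrary stock. In §5 we decide exactly when the folded column is the strongest. It is so for every stock of contrast at most $\kappa_1^2$, but not for every stock of any larger contrast. Thus the assertion in [4] holds in a precise range and fails beyond it. We also prove that a strongest arrangement exists whenever the contrast is at most $\kappa_2^2$.

In §6 we solve the two-material problem. With $\gamma$ the fraction of soft material, there is no strongest column precisely when

$$\gamma\Big(\frac\beta\alpha-1\Big)=\frac{2\psi}{\sin2\psi}\quad\text{and}\quad L\big(\sqrt{\beta/\alpha},\psi\big)>\pi\quad\text{for some }\psi\in(0,\pi/2).$$

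## 2. The Optimal Design Problem

We take the compliance $\rho=1/E$ as design variable and write $\lambda_1(\rho)$. Let $\rho^\downarrow$ denote the nonincreasing rearrangement of $\rho$, and let $r$ denote that of the compliance of the stock. The weak* closure in $L^\infty$ of the arrangements is the convex, weak* compact set

$$ad=\Big\{\rho:\ \int_0^s\rho^\downarrow\le\int_0^sr\ \text{ for }0<s<1,\quad\int_0^1\rho=\int_0^1r\Big\}.$$

Its members satisfy $1/\beta\le\rho\le1/\alpha$, and

$$\int_0^1\Psi(\rho)\,dx\ge\int_0^1\Psi(r)\,dx\qquad\text{for every concave }\Psi.\tag{2.1}$$

For these facts see [1]. A *maximizer* will mean a maximizer of $\lambda_1$ over $ad$, and *even* will mean even about $1/2$.

If $u$ is an eigenfunction for (1.1) with eigenvalue $\lambda$, then the moment $w=Eu''$ differs from $-\lambda u$ by an affine function. As in [16], it follows that

$$w''+qw=0,\qquad q=\lambda\rho,\tag{2.2}$$

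$$w'(0)=w'(1)=w(1)-w(0).\tag{2.3}$$

Conversely, for $\lambda>0$ each nontrivial solution of (2.2–3) arises in this way. From now on we call $w$ the eigenfunction.

Condition (2.3) says that $w$ has the same tangent line at both ends, that is, the vector $T(x)=(w',\,w-xw')$ satisfies $T(1)=T(0)$. For any nontrivial solution of (2.2), the polar angle $\theta$ of $T$ is a Prüfer angle and obeys

$$\theta'=\lambda\rho\,(\sin\theta+x\cos\theta)^2.\tag{2.4}$$

The right side vanishes only at the zeros of $w$, so $\theta$ is strictly increasing. Let $\Theta(\lambda)$ be the maximum of the advance $\theta(1)-\theta(0)$ over all initial angles.

**Lemma 2.1.** *$\lambda_1(\rho)$ is the unique $\lambda>0$ at which $\Theta(\lambda)=2\pi$. The derivative of each first eigenfunction has exactly two zeros in $[0,1)$.*

*Proof:* The function $\Theta$ is continuous and strictly increasing, and $\Theta(0)=0$. The advance of an eigenfunction is a positive multiple of $2\pi$. Hence $\Theta(\lambda)=2\pi$ for a unique $\lambda\le\lambda_1$.

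The linear map $T(0)\mapsto T(1)$ has determinant one, so $d\theta(1)/d\theta(0)=|T(0)|^2/|T(1)|^2$. At an initial angle of greatest advance this derivative equals one. There $T(1)=T(0)$, and so $\lambda=\lambda_1$. Every first eigenfunction therefore advances by exactly $2\pi$. Finally, $w'=0$ precisely when $\cos\theta=0$. ∎

A *quarter wave* is the part of a solution of (2.2) between a critical point and an adjacent zero. After a translation, a reflection if necessary, and a normalization, it occupies $[0,l]$ with $w(0)=1$ and $w'(0)=w(l)=0$. Let $z$ solve (2.2) there with $z(0)=0$ and $z'(0)=1$. We attach to the quarter wave the number

$$F=z'(l)/w'(l),$$

which scales as a length.

Now let $\rho$ be even, and let $\mu$ be the least positive eigenvalue of (2.2) on $(0,1/2)$ with $w'(0)=w'(1/2)=0$. Normalize its eigenfunction by $w(0)=1$ and write $w(1/2)=-a$, so that $a>0$. This eigenfunction consists of an outer and an inner quarter wave, with numbers $F_1$ and $F_2$. We put

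$$f=F_1+F_2/a^2.$$

**Lemma 2.2.** *Let $\rho$ be even.*

*(a) At $\lambda=\mu$, the solution of (2.2) with $y(0)=-f$, $y'(0)=1$ satisfies $y(1/2)=0$, $y'(1/2)=-1/a$.*

*(b) $\lambda_1\le\mu$, with equality if and only if $f\le1/2$. If some first eigenfunction is even then $\lambda_1=\mu$. The eigenvalue $\lambda_1$ is double if and only if $f=1/2$.*

*(c) Exchanging the two halves of the column replaces $(\mu,a,f)$ by $(\mu,1/a,a^2f)$.*

*Proof:* (a) Define $y$ by its data at $1/2$. Then $wy'-w'y=1$, so $y'(0)=1$. At the zero of $w$, the ratio $y'/w'$ equals $F_1+y(0)$ when computed from the left and $-F_2/a^2$ when computed from the right. Hence $y(0)=-f$.

(b) Extend $w$ evenly and $y$ oddly. We find that the map $T(0)\mapsto T(1)$ is the shear

$$(c,d)\mapsto(c,\ d+(2f-1)c),$$

and that $w$ advances by $2\pi$. The advance of any solution thus differs from $2\pi$ by an angle with the sign of $(2f-1)c^2$. So $\Theta(\mu)\ge2\pi$, with equality if and only if $f\le1/2$, and Lemma 2.1 applies.

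An even first eigenfunction has critical points at $0$ and $1/2$ by (2.3), and none in between by Lemma 2.1. Its eigenvalue is therefore $\mu$. If $\lambda_1$ is double, then every solution is an eigenfunction, including the even one, and the shear is the identity. Conversely, if $f=1/2$ then both $w$ and $y$ are first eigenfunctions.

(c) The exchange reverses each half, and so interchanges $F_1$ and $F_2$. ∎

The *folded* arrangement of [4] is the even function given by

$$\rho_*(x)=r(|4x-1|),\qquad0<x<1/2.$$

We write $\mu_*$ for its $\mu$. By symmetry it has $a=1$ and $F_1=F_2$, and we call this common value $F_*$. Thus

$$\lambda_1(\rho_*)=\mu_*\quad\text{if and only if}\quad F_*\le1/4.\tag{2.5}$$

To estimate $F$ we need some properties of (1.2), which we extend to $\psi=\pi/2$ by continuity. We have $L(1,\psi)=L(\kappa,0)=0$ and $L(\kappa,\pi/2)=\frac\pi2(1-1/\kappa)$. For $0<\psi<\pi/2$,

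$$\frac{\partial L}{\partial\kappa}=\Big(1+\frac1{\kappa^2}\Big)\sin\psi\cos\psi+\frac\psi{\kappa^2}-\frac{\tan\psi}{\kappa^2+\tan^2\psi}>0,$$

since the last fraction does not exceed $\sin\psi\cos\psi$. Hence $L(\cdot,\psi)$ for such $\psi$, and also $g(\kappa)=\max_\psi L(\kappa,\psi)$, increase strictly from $0$ to $\infty$. We define $\kappa_1$ and $\kappa_2$ by

$$g(\kappa_1)=\pi/2,\qquad g(\kappa_2)=\pi.$$

For $\kappa^2>2$ the maximum occurs at $\cot^2\psi=1-2/\kappa^2$, so

$$g(\kappa)=\frac t2+\arctan\frac1t-\frac1\kappa\arctan\frac\kappa t,\qquad t=\sqrt{\kappa^2-2}.$$

This gives $\kappa_1^2\approx11.01$ and $\kappa_2^2\approx40.62$. No proof below depends on the decimal values.

**Lemma 2.3.** *Let $\kappa>1$.*

*(a) Suppose that a quarter wave has $q=\kappa^2$ on an interval of length $\varphi/\kappa$ adjoining its zero, where $0\le\varphi\le\pi/2$, and $q=1$ elsewhere. Then*

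$$l=\arctan(\kappa\cot\varphi)+\varphi/\kappa,\qquad F-l=L(\kappa,\varphi)-\pi/2.$$

*(b) Every quarter wave with $1\le q\le\kappa^2$ satisfies $F-l\le g(\kappa)-\pi/2$.*

*Proof:* (a) For constant $q$ we have $F=0$, which settles the extreme values of $\varphi$. Otherwise, matching $w'/w$ at the interface gives the length $\arctan(\kappa\cot\varphi)$ of the first layer, and

$$w'(l)^2=\frac{\kappa^2}{\sin^2\varphi+\kappa^2\cos^2\varphi}.\tag{2.6}$$

At the interface $z'/w'=-\kappa^{-1}\tan\varphi$. Integrating $(z'/w')'=q/w'^2$ across the second layer yields $F=(\kappa-1/\kappa)\sin\varphi\cos\varphi$.

(b) Regard $p=w'^2$ as a function of $w\in[0,1]$, and put $p_0=p(0)$. From $dp/dw=-2qw$ and $p(1)=0$ we obtain

$$1\le p_0\le\kappa^2,\qquad p\ge\max\{1-w^2,\ p_0-\kappa^2w^2\}.$$

Equality holds for the quarter wave of part (a) with the same $p_0$, and such a wave exists by (2.6). On letting $x\to l$ in $z'/w'=\int_0^xw^{-2}\,dx+1/(ww')$ we find

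$$F-l=\int_0^1(w^{-2}-1)\big(p^{-1/2}-p_0^{-1/2}\big)\,dw-2p_0^{-1/2}.$$

For fixed $p_0$ this is greatest when $p$ is least. ∎

## 3. Existence

That the compliance is the variable in which to take weak limits goes back to Senatorov [14]; see also [4, §3]. Lemma 2.1 gives a short proof.

Suppose that $\rho_n\to\rho$ weak* in $ad$. As $4\pi^2\alpha\le\lambda_1(\rho_n)\le4\pi^2\beta$, we may pass to a subsequence along which $\lambda_1(\rho_n)\to\lambda$. The corresponding solutions of (2.4) are uniformly Lipschitz, and their uniform limits solve (2.4) with coefficient $\lambda\rho$. The identity $\Theta=2\pi$ therefore passes to the limit, and $\lambda=\lambda_1(\rho)$. So $\lambda_1$ is weak* continuous on $ad$, and we obtain

**Theorem 3.1.** *A maximizer exists, and its load is the supremum of the loads of all arrangements. A strongest arrangement exists if and only if some maximizer is an arrangement.*

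## 4. Necessary Conditions

Throughout this section $\rho$ is a maximizer, $\lambda=\lambda_1(\rho)$ and $q=\lambda\rho$. We begin with the counterpart of the bimodal conditions of [10], [13] and [4, §4].

For $\tilde\rho\in ad$, first order perturbation theory [8, Ch. VII] gives the right derivative at $\varepsilon=0$ of $\lambda_1(\rho+\varepsilon(\tilde\rho-\rho))$ as

$$-\max_w\int_0^1(\tilde\rho-\rho)w^2\,dx.$$

Here $w=Eu''$ ranges over the first eigenfunctions with $\int_0^1|u'|^2=1$. This derivative cannot be positive. The convex hull of these $w^2$ is compact and finite dimensional, so the minimax theorem [15] provides a single member $X$ of it for which

$$\int_0^1\tilde\rho X\,dx\ge\int_0^1\rho X\,dx\qquad\forall\,\tilde\rho\in ad.\tag{4.1}$$

The eigenspace has dimension at most two. Diagonalizing, we may write $X=|\Gamma|^2$, where $\Gamma$ is either one first eigenfunction or a pair of independent ones.

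**Lemma 4.1.** *(a) The functions $\rho$ and $X$ are oppositely ordered. There is a convex, strictly decreasing function $W$ on the range of $X$, with slopes in $[-\lambda/\alpha,-\lambda/\beta]$, such that*

$$|\Gamma'|^2=W(X),\qquad\text{and}\qquad q=-W'(X)\ \text{ a.e. on }\{X'\ne0\}.$$

*(b) $\int_0^s\rho^\downarrow=\int_0^sr$ whenever $s=|\{X<c\}|$ or $s=|\{X\le c\}|$ for some $c$.*

*Proof:* (a) All rearrangements of $\rho$ lie in $ad$. By (4.1), then, the values of $\rho$ on $\{X<c\}$ are almost everywhere at least as great as those on $\{X\ge c\}$, for otherwise an exchange of two small sets would lower the integral.

Let $\phi(c)$ be the essential infimum of $q$ on $\{X<c\}$. This function is nonincreasing, and $q=\phi(X)$ almost everywhere outside countably many level sets of $X$. On those sets $X'=0$ almost everywhere. Hence $(|\Gamma'|^2)'=-qX'=-\phi(X)X'$, and we take for $W$ a primitive of $-\phi$.

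(b) For $\tilde\rho\in ad$ we have

$$\int_0^1\tilde\rho X\,dx=(\max X)\int_0^1r\,dx-\int_0^{\max X}\!\!\int_{\{X<c\}}\tilde\rho\,dx\,dc,\qquad\int_{\{X<c\}}\tilde\rho\,dx\le\int_0^{|\{X<c\}|}r.$$

An arrangement ordered oppositely to $X$ gives equality for every $c$. By (4.1), $\rho$ gives equality for almost every $c$. One-sided limits extend this to every set $\{X<c\}$ and $\{X\le c\}$. The claim now follows from the definition of $ad$. ∎

**One mode.** Suppose that $X=w^2$. The level sets of $X$ are finite, so $\rho^\downarrow=r$. As $w'^2=W(w^2)$, all quarter waves of $w$ are congruent. They carry the same $q$, which is nondecreasing from the critical point to the zero. Moreover $w'(0)=w'(1)$ forces $w(1)=\pm w(0)$.

If $w(1)=w(0)$, then $w'(0)=0$, and by Lemma 2.1 $w$ consists of four quarter waves. Consequently $\rho=\rho_*$ and $\lambda=\mu_*$.

We exclude the other possibility. In it we may take $w(0)=-w(1)>0$, so that $w'(0)=w'(1)<0$. Having two critical points, $w$ has three interior zeros $x_0<x_1<x_2$, with four quarter waves of length $l$ between $x_0$ and $x_2$.

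On $(x_0,x_0+l)$ the function $\rho$ is nonincreasing and $w^2$ is increasing. Reflecting $w$ in the midpoint of this interval preserves $\int w'^2$ and does not decrease $\int\rho w^2$. So the least eigenvalue $\nu$ of (2.2) on this interval, with a Neumann condition at $x_0$ and a Dirichlet condition at $x_0+l$, is at most $\lambda$. By successive reflections its eigenfunction extends to a solution with critical points at $x_0$, $x_1$ and $x_2$. This solution advances by $2\pi$ on $[x_0,x_2]$, so $\Theta(\nu)>2\pi$. That contradicts Lemma 2.1.

**Two modes.** Suppose now that $\Gamma=(w_1,w_2)$. As in the integration of the bimodal equations in [10] and [13], we use the first integrals of the system $\Gamma''=-q\Gamma$, which describes motion in a central field. Scale and orient $\Gamma$ so that $w_1w_2'-w_2w_1'=1$.

Let $\tau$ be the direction angle of $\Gamma'$, and let $h=1/|\Gamma'|$, the distance from the origin to the tangent line. Then $\tau'=qh^2$. By (2.3) and Lemma 2.1, $\tau$ increases by exactly $2\pi$ along the column. With a dot denoting $d/d\tau$, direct differentiation gives

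$$\dot h=h\,\Gamma\cdot\Gamma'=\tfrac12hX',\qquad X=h^2+\dot h^2,\qquad(h\dot h)'=1+qh^2(\dot h^2-h^2).\tag{4.2}$$

By Lemma 4.1, $h$ is a strictly increasing function of $X$. The boundary conditions give $h$ the same value $h_0$ at both ends, so $X(0)=X(1)$. Since $\Gamma(1)=\Gamma(0)+\Gamma'(0)$, this means that

$$h\dot h=-\tfrac12\ \text{ at }x=0,\qquad h\dot h=\tfrac12\ \text{ at }x=1.\tag{4.3}$$

Integrating the last identity in (4.2), we conclude that

$$\int_0^{2\pi}(\dot h^2-h^2)\,d\tau=0.\tag{4.4}$$

Next, $\dot h^2=G(h)$, where $G(h)=W^{-1}(h^{-2})-h^2$. Let $h_-<h_+$ be two zeros of $G$. The convex function $W^{-1}$ lies below its chord, and so

$$G(h)\le P(h)\equiv\frac{(h^2-h_-^2)(h_+^2-h^2)}{h^2},\qquad h_-\le h\le h_+.\tag{4.5}$$

The chord of $W$ between $h_-^2$ and $h_+^2$ has slope $-(h_-h_+)^{-2}$. Thus

$$\alpha\le\lambda h_-^2h_+^2\le\beta.\tag{4.6}$$

Call a maximal interval on which $X'\neq0$ a *swing*. By (4.3), there is a first swing, on which $h$ descends from $h_0$ to the nearest zero $h_1$ of $G$ below it, and a last swing, on which $h$ ascends from $h_1$ to $h_0$. Any other swing joins two consecutive zeros of $G$. By (4.5) it uses an angle of at least

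$$\int_{h_-}^{h_+}P^{-1/2}\,dh=\pi/2.$$

There are therefore at most three other swings. Together they lead from $h_1$ back to $h_1$. So either there are none, or there are two, which cross one interval in opposite directions.

Since $X'^2=4(XW(X)-1)$, two swings over the same range are translates or mirror images of one another, and the same holds for $q$ on them. Between consecutive swings lies a *rest*, a possibly degenerate interval on which $X$ is constant. On a rest $\Gamma$ moves uniformly on a circle, and $X''=0$ gives

$$q=h^{-4}.\tag{4.7}$$

When there are four swings, there are two rests at the level $h_1$. We may lengthen one of them at the expense of the other, translating the part of the column that lies between them. We call this *sliding*. It rearranges $\rho$. An orbit for the new design is obtained by rotating the intermediate part of $\Gamma$ about the origin, which leaves the first and last swings and the total turning $2\pi$ unchanged. Every solution is then an eigenfunction with advance $2\pi$. By Lemma 2.1, the new design is again a maximizer.

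Slide until the two rests are of equal length. Then $\rho$ and $X$ are even. When there are only two swings they are even already. By Lemma 2.2, $\lambda=\mu$ and $f=1/2$.

The even eigenfunction is the component of $\Gamma$ normal to $\Gamma'(0)$, and at its critical points this component has modulus $h$. Hence $a=h_2/h_0$, where $h_2$ is the value of $h$ at $x=1/2$. As $G(h_2)=0<G(h_0)$, we have $a\ne1$.

Suppose that $a<1$. By Lemma 2.2, exchanging the halves of the column would produce a maximizer with a simple least eigenvalue and amplitude ratio $1/a$. Our treatment of one mode shows that such a maximizer is $\rho_*$, whose ratio is one. Therefore $a>1$.

So $h_1<h_0<h_2$. There are four swings, and $h$ passes through the values $h_0,h_1,h_2,h_1,h_0$ in turn. Put

$$s_1=|\{h=h_1\}|,\qquad s_2=|\{h<h_0\}|,\qquad s_3=|\{h<h_2\}|.$$

Lemma 4.1 and (4.7) identify $\rho^\downarrow$ as the function $\bar r$ obtained from $r$ by replacing it on each of $(0,s_1)$ and $(s_3,1)$ by its mean there. Levels between $h_1$ and $h_0$ are crossed four times, and those between $h_0$ and $h_2$ twice, in each case at equal speeds. This proves

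**Theorem 4.2.** *Every maximizer is of one of the following kinds.*

*(i) It is $\rho_*$, and its load is $\mu_*$.*

*(ii) Its load is a double eigenvalue, and it is obtained by sliding from an even maximizer with $a>1$ of the form*

$$\rho(x)=\begin{cases}\bar r(|4x-s_2|),&0<x<s_2/2,\\ \bar r(2x),&s_2/2<x<1/2,\end{cases}\qquad0\le s_1<s_2<s_3\le1.\tag{4.8}$$

*In case (ii), every design obtained from (4.8) by sliding is a maximizer. In either case an even maximizer exists.*

We call the maximizers of the second kind *bimodal*. In them the stiffest slices are gathered at the center. Mixing can occur only among the softest slices, at the two necks, and among the stiffest, at the center.

## 5. The Critical Contrasts

We first decide between the two alternatives of Theorem 4.2. The bound by $\mu_*$ below is a form of Schwarz's bound [12] for the second eigenvalue of a string. We prove it directly, because we need the case of equality.

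**Theorem 5.1.** *If $F_*\le1/4$, then $\rho_*$ is the only maximizer. If $F_*>1/4$, then $\rho_*$ is not a strongest arrangement, and every maximizer is bimodal.*

*Proof:* We claim that the load $\lambda$ of a bimodal maximizer $\rho$ is less than $\mu_*$. We may take $\rho$ even. Let $w_*$ be the quarter wave of $\rho_*$ on $[0,1/4]$, where $q_*=\mu_*\rho_*$ is nondecreasing, and define

$$\Psi(q)=\min_{0\le y\le1/4}\big(w_*'(y)^2+q\,w_*(y)^2\big).$$

This function is concave and nondecreasing. The $y$-derivative of the bracket is $2w_*w_*'(q-q_*)$. So an interior point $y$ attains the minimum if and only if $q_*(y-)\le q\le q_*(y+)$.

Let $w$ be the even first eigenfunction of $\rho$. On each of its four quarter waves, $\zeta=|w/w'|$ runs monotonically through $(0,\infty)$ with $|\zeta'|=1+q\zeta^2$. Let $y(\zeta)$ be the point at which $|w_*/w_*'|=\zeta$. Then

$$\Psi(q)\le w_*'(y(\zeta))^2\,|\zeta'|.\tag{5.1}$$

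The integral of the right side over a quarter wave does not depend on the wave, and equality holds in (5.1) for $w_*$. Summing over the four waves and using (2.1), we get

$$\int_0^1\Psi(\lambda\rho)\,dx\le\int_0^1\Psi(\mu_*r)\,dx\le\int_0^1\Psi(\mu_*\rho)\,dx.$$

If $\lambda\ge\mu_*$, then equality holds throughout, and hence almost everywhere in (5.1). This gives $q=q_*(y(\zeta))$ almost everywhere, and so $|dy/dx|=1$. Each quarter wave of $w$ is then a multiple of a copy of $w_*$. Matching slopes at the zero gives $a=1$, contrary to Theorem 4.2. The claim is proved.

If $F_*\le1/4$, then $\lambda_1(\rho_*)=\mu_*$ by (2.5), so there is no bimodal maximizer. If $F_*>1/4$, then by Lemma 2.2 the eigenvalue $\lambda_1(\rho_*)$ is simple and less than $\mu_*$. Then $\rho_*$ is of neither kind in Theorem 4.2, and by Theorem 3.1 some arrangement is stronger. ∎

**Theorem 5.2.** *For every stock of contrast at most $\kappa_1^2$, the folded column is the unique strongest arrangement. For every larger contrast there is a two-material stock for which it is not a strongest arrangement.*

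*Proof:* Put $\kappa^2=\beta/\alpha$, and rescale $x$ so that $1\le q_*\le\kappa^2$. The condition $F_*\le1/4$ becomes $F\le l$. By Lemma 2.3(b) it holds when $\kappa\le\kappa_1$. If $\kappa>\kappa_1$, choose $\varphi\in(0,\pi/2)$ with $L(\kappa,\varphi)>\pi/2$, and take the two materials in the proportion of Lemma 2.3(a). Then $F>l$. ∎

We turn to the existence of a strongest arrangement. The identity (4.4) can hold only for a very eccentric orbit, and a rest on such an orbit requires a large contrast.

**Theorem 5.3.** *For every stock of contrast at most $\kappa_2^2$, each maximizer is an arrangement, and so a strongest arrangement exists. If the contrast is less than $\kappa_2^2$, each strongest arrangement is even.*

*Proof:* It suffices to consider a bimodal maximizer. Put $\omega=h_2/h_1$, form the $P$ of (4.5) with $h_-=h_1$ and $h_+=h_2$, and define

$$J(h)=\int_{h_1}^h\Big(\sqrt{P(s)}-\frac{s^2-h_1^2}{\sqrt{P(s)}}\Big)\,ds.$$

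By (4.4), the integral of $\dot h^2-h^2+h_1^2$ with respect to $\tau$ is $2\pi h_1^2$. The rests contribute nothing positive to it. A swing contributes

$$\int\Big(|\dot h|-\frac{h^2-h_1^2}{|\dot h|}\Big)\,|dh|.$$

The integrand increases with $|\dot h|$, and $|\dot h|\le\sqrt P$. Consequently

$$\pi h_1^2\le J(h_0)+J(h_2).\tag{5.2}$$

Under the substitution $h^2=h_1^2\sin^2\psi+h_2^2\cos^2\psi$ we have $dh/d\psi=-\sqrt P$, and integration gives

$$J=h_1h_2\Big(L(\omega,\psi)-\frac\pi2+\frac\pi{2\omega}\Big).$$

Let $\psi_0$ correspond to $h_0$. As $h_2$ corresponds to $\psi=0$, inequality (5.2) reads $L(\omega,\psi_0)\ge\pi$. Hence $\omega\ge\kappa_2$.

By (4.6–7), the stiffness on a nondegenerate rest at $h_1$ is

$$\lambda h_1^4=\lambda h_1^2h_2^2/\omega^2\le\beta/\kappa_2^2.$$

Likewise the stiffness on a nondegenerate rest at $h_2$ is $\lambda h_2^4\ge\alpha\kappa_2^2$. If $\beta/\alpha<\kappa_2^2$, both are impossible. Then $s_1=0$ and $s_3=1$, so that $\bar r=r$ and there is nothing to slide. If $\beta/\alpha=\kappa_2^2$, these stiffnesses must equal $\alpha$ and $\beta$ respectively. A mean of $r$ equals an extreme value of $r$ only if $r$ is constant on the interval concerned, so again $\bar r=r$. ∎

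The next section shows that both statements are sharp.

## 6. Two Materials

Let the stock consist of a fraction $\gamma\in(0,1)$ of stiffness $\alpha$ and a fraction $1-\gamma$ of stiffness $\beta$. Put

$$\kappa^2=\beta/\alpha,\qquad m=\gamma(\kappa^2-1).$$

The admissible set is then

$$ad=\Big\{\rho:\ 1\le\beta\rho\le\kappa^2,\quad\int_0^1\beta\rho\,dx=1+m\Big\}.\tag{6.1}$$

Define $\varphi\in(0,\pi/2)$, and also $\psi_m\in(0,\pi/2)$ when $m>1$, as the unique solutions of

$$\gamma=\frac{\varphi}{\varphi+\kappa\arctan(\kappa\cot\varphi)},\qquad m=\frac{2\psi_m}{\sin2\psi_m}.$$

**Theorem 6.1.** *Exactly one of the following three cases occurs.*

*(i) $L(\kappa,\varphi)\le\pi/2$. The unique maximizer has two soft layers of length $\gamma/2$, centered at $1/4$ and $3/4$. Its load is $16\beta\big(\arctan(\kappa\cot\varphi)+\varphi/\kappa\big)^2$.*

*(ii) $m>1$ and $L(\kappa,\psi_m)\ge\pi$. Let $\omega\in(1,\kappa]$ solve $L(\omega,\psi_m)=\pi$, and put $D=(\omega-1/\omega)\sin\psi_m\cos\psi_m$. The greatest load is $4\beta D^2$. The maximizers are exactly the columns with five consecutive layers of stiffnesses*

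$$\beta,\qquad\beta/\omega^2,\qquad\beta,\qquad\beta/\omega^2,\qquad\beta$$

*and lengths*

$$\frac{\arctan(\omega\cot\psi_m)}{2D},\qquad\frac{t\,\psi_m}{\omega D},\qquad\frac\pi{2D},\qquad\frac{(1-t)\psi_m}{\omega D},\qquad\frac{\arctan(\omega\cot\psi_m)}{2D},$$

*where $0\le t\le1$ is arbitrary. If $L(\kappa,\psi_m)>\pi$, then $\omega<\kappa$, and there is no strongest arrangement.*

*(iii) Neither of the above conditions holds. The unique maximizer is an even arrangement with a double least eigenvalue. It has two soft layers of length $\gamma/2$, whose centers lie nearer to the ends than $1/4$ and $3/4$.*

*Proof:* By Lemma 2.3(a), the condition in (i) is equivalent to $F_*\le1/4$, so (i) follows from Theorem 5.1. If that condition fails, every maximizer is bimodal.

We rescale $x$ so that $q=1$ in the stiff material. Half of the column then has length $D=\frac12\sqrt{\lambda/\beta}\le\pi$. The conditions $f\le1/2$ and $f=1/2$ become $f\le D$ and $f=D$, and (4.3) becomes $h\dot h=\mp D$.

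*Step 1: An even bimodal maximizer has $\gamma<s_2$.* Otherwise, by (4.8), $q=\kappa^2$ on an interval $(0,D-l)$ and $q=k^2<\kappa^2$ on $(D-l,D)$, for some constant $k$. Take the $w$ and $y$ of Lemma 2.2. On the first interval, $w'y'+\kappa^2wy$ is constant and equal to $-\kappa^2D$. On the second,

$$w=-a\cos k(D-x),\qquad y=(ak)^{-1}\sin k(D-x).$$

Comparing at the interface, we find

$$D=\Big(1-\frac{k^2}{\kappa^2}\Big)\frac{\sin2kl}{2k}<l,$$

which is absurd.

*Step 2: The three layers.* By Step 1 and (4.8), half of such a maximizer consists of a stiff layer of length $l_1>0$, a block of length $l$ on which $q=\omega^2$ for some $\omega\in(1,\kappa]$, and a stiff layer of length $l_3>l_1$. Write $\psi=\omega l$. The constraint in (6.1) reads

$$(\omega^2-1)\,l=mD.\tag{6.2}$$

On a layer of constant $q$ we have $X=c_0+c_1\cos(2\sqrt q\,x+c_2)$. A nondegenerate rest must therefore fill the layer that contains it. It follows that $s_3=1$, and that $X$ is strictly monotone on each stiff layer of the half column. Hence $l_1<l_3\le\pi/2$. Two possibilities remain.

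(A) The block is a rest. Then $X'$ vanishes at both ends of the inner layer, so $l_3=\pi/2$.

(B) $s_1=0$. Then $\omega=\kappa$ and $l=\gamma D$. The closed block contains exactly one critical point of $X$, so $\psi<\pi$.

We record the transfer matrix of any such three-layer half column. In terms of $Z=w'+iw$, a stiff layer of length $l_j$ multiplies $Z$ by $e^{il_j}$. The block acts by

$$Z\mapsto\Big(\cos\psi+\tfrac i2(\omega+\omega^{-1})\sin\psi\Big)Z-\tfrac i2(\omega-\omega^{-1})\sin\psi\;\overline Z.$$

By Lemma 2.2(a), at $\lambda=\mu$ the half column sends $i$ to $-ia$ and $1-if$ to $-1/a$. Equating the coefficients of $Z$ and $\overline Z$, we obtain

$$\begin{aligned}-\big(2\cos\psi+i(\omega+\omega^{-1})\sin\psi\big)\,e^{i(l_1+l_3)}&=a+a^{-1}+iaf,\\ (\omega-\omega^{-1})\sin\psi\;e^{i(l_3-l_1)}&=af+i(a-a^{-1}).\end{aligned}\tag{6.3}$$

*Step 3: A maximizer of type (A) is as described in (ii).* Across the block, $\tau$ increases by $\psi$. On either stiff layer the orbit is, up to a rotation and reflection, $h_1(\cos x,\omega\sin x)$, with $x$ measured from the block. So $\tau$ increases by $\arctan(\omega^{-1}\tan l_1)$ on the outer layer and by $\pi/2$ on the inner one. The three increments add up to $\pi$. Hence $0<\psi<\pi/2$ and $\tan l_1=\omega\cot\psi$.

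The boundary condition $h\dot h=-D$ at $x=0$ now gives

$$D=\frac{(\omega^2-1)\tan l_1}{\tan^2l_1+\omega^2}=(\omega-\omega^{-1})\sin\psi\cos\psi.$$

On the other hand,

$$D=l_1+l+l_3=\arctan(\omega\cot\psi)+\psi/\omega+\pi/2.\tag{6.4}$$

Equating these two expressions yields $L(\omega,\psi)=\pi$, and (6.2) yields $m=2\psi/\sin2\psi$. Thus $m>1$, $\psi=\psi_m$, and $L(\kappa,\psi_m)\ge\pi$ because $\omega\le\kappa$. The design is that of (ii) with $t=1/2$, and sliding produces the other values of $t$.

*Step 4: Under the condition in (ii), all even maximizers are of type (A).* Hold $\beta$ and $m>1$ fixed, and replace $\kappa$ in (6.1) by a larger number $\tilde\kappa$. We claim that for large $\tilde\kappa$ no maximizer is folded or of type (B).

Suppose otherwise along a sequence $\tilde\kappa\to\infty$. In either case the half column has three layers, with $\omega=\tilde\kappa$, $l_1,l_3\le\pi/2$, $\lambda=\mu$ and $f\le D\le\pi$. By (6.2), $l\to0$ and $\psi^2=l^2+mDl\to0$.

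The even eigenfunction is $\cos x$ on the outer layer and $-a\cos(D-x)$ on the inner one, so its zero lies in the block. Matching at the two interfaces gives

$$\psi=\arctan(\tilde\kappa\cot l_1)+\arctan(\tilde\kappa\cot l_3)\ge\pi-l_1-l_3.$$

Hence $l_1,l_3\to\pi/2$ and $D\to\pi$. Also, by (6.2),

$$(\omega-\omega^{-1})\sin\psi=mD\,\frac{\sin\psi}\psi\to m\pi.$$

The second equation of (6.3) then gives $a\to1$ and $f\to m\pi$. This contradicts $f\le\pi$, and the claim follows.

For large $\tilde\kappa$ the maximizers are therefore exactly the columns listed in (ii), which depend only on $\beta$ and $m$. Since $\omega\le\kappa$, they belong to the original, smaller set $ad$, and so they are exactly its maximizers too. This proves (ii), and shows that its condition excludes that of (i). When $\omega<\kappa$, none of these columns is an arrangement, and Theorem 3.1 shows that no strongest arrangement exists.

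*Step 5: Uniqueness in (iii).* Here every maximizer is bimodal, and by Step 3 none comes from type (A). So each is an even arrangement of type (B). All have the same load, and hence the same $D$, the same $\psi=\kappa\gamma D$ and the same $l_1+l_3=(1-\gamma)D$. With $f=D$, the first equation of (6.3) determines $a$. The second then determines $l_3-l_1\in(0,\pi/2)$. ∎

The proof also determines the load in case (iii). It is $4\beta D^2$, where $D$ is the largest number for which (6.3) has a solution with

$$\omega=\kappa,\quad f=D,\quad\psi=\kappa\gamma D<\pi,\quad l_1+l_3=(1-\gamma)D,\quad0<l_1<l_3\le\pi/2,\quad a>1.$$

Indeed, for any such solution the argument of $Z$, started at $Z=i$, increases across the half column by less than $2\pi$ and ends at $-ia$. It therefore increases by exactly $\pi$. By Lemma 2.2, the corresponding arrangement has load $4\beta D^2$.

**Corollary 6.2.** *For every contrast greater than $\kappa_2^2$ there is a two-material stock with no strongest arrangement. At contrast $\kappa_2^2$ there is one with a continuum of strongest arrangements, of which only one is even.*

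*Proof:* Choose $\psi\in(0,\pi/2)$ with $L(\kappa,\psi)=g(\kappa)\ge\pi$, and put $m=2\psi/\sin2\psi$ and $\gamma=m/(\kappa^2-1)$. With $\omega$ and $D$ as in Theorem 6.1(ii), the equation $L(\omega,\psi)=\pi$ is (6.4). Thus

$$\gamma\le\frac m{\omega^2-1}=\frac\psi{\omega D}<1,$$

and the theorem applies. We have $\omega<\kappa$ if $\kappa>\kappa_2$, and $\omega=\kappa$ if $\kappa=\kappa_2$. ∎

For example, take $\beta/\alpha=100$ and $\gamma=\pi/198$. Then $\psi_m=\pi/4$ and $\omega\approx6.375$. The supremum of the loads is about $38.67\beta$, and no arrangement attains it. It is approached by spreading the soft material in ever finer layers, at a concentration of about $40$ percent, over about $4$ percent of the column's length. That length may be divided between the two necks in any proportion, and may even be given entirely to one of them.

## 7. Concluding Remarks

Our results correct two points in [4]. When $F_*>1/4$, Lemma 2.2 shows that the even column $\rho_*$ has no even first eigenfunction, contrary to Theorem 2.2 there. Theorem 5.1 shows that folding can then lower the buckling load, contrary to the proof of Theorem 2.4 there. That thin necks can make an odd mode critical is already implicit in [11]. What is new here is the sharp range in which folding is valid, and the description of what replaces it.

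The statement of that Theorem 2.4 nevertheless remains true. It concerns stiffnesses $E=\sigma^p$, with $p>0$, $\int_0^1\sigma=1$ and $\sigma$ between two positive bounds, and it asserts that some even design is at least as strong as any given one. Given a nonconstant $\sigma$, take $\sigma^p$ as the stock and let $\rho$ be an even maximizer from Theorem 4.2. Then $\rho^{-1/p}$ respects the same bounds. By (2.1) and the convexity of $t\mapsto t^{-1/p}$, its volume is at most one. Adding the missing volume evenly cannot lower the load.

For a general stock with $F_*>1/4$ we have reduced the problem to the three parameters of (4.8), but we have not proved that the optimal parameters are unique. Theorem 6.1 shows that for two materials the maximizer is unique up to sliding. We do not know whether this holds for every stock.
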